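\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\HH{\mathcal{H}}
\def\FF{\mathcal{F}}
\def\SP{\mathcal{S}}
\def\Risk{\mathcal{R}}
\def\opT{\mathsf{T}}
\def\opD{\mathsf{D}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Depth of Convolutional Neural Networks:\\ Additive Ridge Functions with Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional network of fixed depth, followed by one layer whose neurons each read a single coordinate, learns a sum of $m$ H\"older ridge functions at the univariate rate. This guarantee depends on the norms of the individual ridge functions, which can be arbitrarily large for a sum of norm one. We ask what happens when only the norm of the sum is bounded. For $m\le2$, the same architecture remains optimal up to a log factor. For $m\ge3$, least squares at any fixed depth loses a power of the sample size $n$, whatever the width of the last layer. The loss in the exponent decays exponentially with the depth, and depth of order $\log\log n$ is necessary and sufficient for the minimax rate up to a log factor. The underlying approximation theorem says that $N$ ReLU neurons must use order $\log\log N$ distinct directions to attain the univariate error on this class, even when the target has only three.
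\end{abstract}

\section{Introduction}

Deep networks can avoid the curse of dimensionality when the target is assembled from functions of few variables. The oldest example is the additive ridge, or projection pursuit, model \citep{friedman1981},
\begin{equation}\label{ridge}
f(x)=\sum_{j=1}^m g_j(\xi_j\cdot x).
\end{equation}
Dimension-free rates for this model and its compositional extensions are known for spline estimators \citep{chen1991} and for fully connected networks \citep{bauer2019,schmidt2020}. In these results, smoothness is imposed on each profile $g_j$ separately.

For convolutional networks, \citet{zhou2020} proves universality by factorizing a long filter into short ones. \citet{fang2020} use this factorization to compute the features $\xi_j\cdot x$, and \citet{mao2021} treat polynomial features. \citet{fang2023} show that if every $g_j$ has bounded $\alpha$-H\"older norm, $0<\alpha\le1$, then least squares with $\lceil(md-1)/(S-1)\rceil$ convolutional layers of filter length $S$ and one sparse output layer has risk $O(n^{-2\alpha/(2\alpha+1)}\log n)$ in dimension $d$. Their depth does not grow with $n$. More recently, \citet{yang2024} obtained the rate $n^{-2\alpha/(2\alpha+d)}$, up to log factors, on full H\"older balls, using multichannel networks of depth polynomial in $n$.

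The data are generated by $f$, however, and the norm of $f$ does not control the profiles. If $G''=g$, then
\begin{equation}\label{example}
\frac{G(x_1+\tau x_2)-2G(x_1)+G(x_1-\tau x_2)}{\tau^2}=x_2^2\int_{-1}^1(1-|u|)\,g(x_1+u\tau x_2)\,du .
\end{equation}
This sum of three ridge functions is as regular as $g$, uniformly for $0<\tau\le1$, while its profiles have size $\tau^{-2}$. The guarantees for the ridge model above therefore degenerate as $\tau\to0$. Difference quotients of this kind are a familiar reason why sets of networks fail to be closed \citep{petersen2021}. Our question is quantitative: \emph{is the architecture of Fang and Cheng still optimal when only the norm of $f$ is bounded, and if not, how deep must it be?}

Two lines of work in approximation theory come close to this question. The first asks whether a smooth ridge sum has smooth profiles \citep{buhmann1999,konyagin2018,aliev2020}. There the directions are fixed, and (\ref{example}) shows that no bound on the profiles is uniform in the directions. The second studies approximation by ridge sums through polynomials \citep{petrushev1998,geuchen2024}. In particular, \citet{maiorov2010} estimates the entropy of polynomial ridge sums with a norm constraint on the sum. In view of that work, a univariate statistical rate is to be expected with polynomial profiles. ReLU networks have piecewise linear profiles, and the errors made in approximating large profiles need not cancel. To our knowledge, the cost of this effect has not been studied.

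Our contributions are the following.
\begin{itemize}
\item For $m\le2$, cancellation is harmless and the original depth suffices. For $m\ge3$, a network that reads $m$ features, as in \citet{fang2023}, has worst-case uniform error at least of order $N^{-2\alpha/(m-1+\alpha)}$ with $N$ output neurons. For Lipschitz targets this is $N^{-2/m}$ in place of $N^{-1}$.
\item For $m\ge3$ and depth $J$, the best approximation exponent is $\alpha-e^{-\Theta(J)}$. The upper bound needs no separation of the directions and no bound on the profiles. The lower bound allows arbitrary weights and nonlinear behavior of all layers.
\item For $m\ge3$, least squares attains the minimax rate up to a log factor at depth $C\log\log n$. At depth $c\log\log n$ or less, it misses this rate by more than any power of $\log n$.
\end{itemize}

\section{Problem setting}

Fix integers $d\ge2$, $2\le S\le d$, $m\ge1$ and real numbers $0<\alpha\le1$, $M\ge1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these five quantities and may change at each occurrence. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, $\|\cdot\|_E$ for the supremum norm on $E$, and $\Delta_vf(x)=f(x+v)-f(x)$. The input space is $B_1$, and $\sigma(t)=\max\{t,0\}$.

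The convolutional layers are those of \citet{fang2023}. Starting from $h^{(0)}(x)=x$, let
\[
h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big)\in\RR^{d_j},\qquad d_j=d+jS,\quad j=1,\dots,J.
\]
Here $(w*v)_i=\sum_lw_{i-l}v_l$, each filter is supported in $\{0,\dots,S\}$, and $b^{(j)}_{S+1}=\dots=b^{(j)}_{d_j-S}$. A layer thus has at most $3S+2$ parameters. Each neuron of the output layer reads one coordinate of $h^{(J)}$. With $N$ such neurons reading at most $k$ distinct coordinates, we obtain
\begin{equation}\label{space}
\HH_{J,k,N}=\Big\{\sum_{i=1}^Nc_i\,\sigma\big(a_ih^{(J)}_{p_i}(x)-t_i\big):\ \#\{p_1,\dots,p_N\}\le k\Big\},\qquad \HH_{J,N}=\HH_{J,d_J,N}.
\end{equation}
The magnitudes of the parameters are unrestricted. The hypothesis space of Fang and Cheng is a subset of $\HH_{J,m,N}$, where $N$ is the total width of their last layer.

We also use the sums of ridge splines with $k$ directions,
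\[
\SP_{k,N}=\Big\{\sum_{i=1}^Nc_i\,\sigma(a_i\,\zeta_{p_i}\cdot x-t_i):\ \zeta_1,\dots,\zeta_k\in\RR^d,\ p_i\in\{1,\dots,k\}\Big\}.
\]
Convolutional factorization (Lemma \ref{factorization}) gives, on $B_1$,
\begin{equation}\label{inclusion}
\SP_{k,N}\subset\HH_{J,k,N}\qquad\text{whenever } J\ge\frac{kd-1}{S-1}.
\end{equation}

\subsection{Statistical learning framework}

Let $D=\{(x_i,y_i)\}_{i=1}^n$, $n\ge4$, be an independent sample from a distribution $\rho$ on $B_1\times[-M,M]$. Write $f_\rho(x)=\EE[y\mid x]$, and let $\|\cdot\|_\rho$ be the $L^2$ norm for the law of $x$. Put $\mathcal E_D(h)=n^{-1}\sum_i(h(x_i)-y_i)^2$. Since (\ref{space}) is not compact, a least squares estimator means any measurable choice of $f_{D,\HH}\in\HH$ with
\[
\mathcal E_D(f_{D,\HH})\le\inf_{h\in\HH}\mathcal E_D(h)+n^{-2}.
\]
All bounds below hold for every such choice. The output is clipped by $\pi_Mh=\max\{-M,\min\{h,M\}\}$.

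\subsection{Additive ridge functions with cancellation}

Let $\FF_m$ consist of the functions (\ref{ridge}), with unit vectors $\xi_j$ and continuous $g_j:\RR\to\RR$, such that
\[
\|f\|_{B_2}+\sup_{x\ne x'\in B_2}\frac{|f(x)-f(x')|}{|x-x'|^\alpha}\le1 .
\]
Regularity is thus required on a neighborhood of the input space, and only of the sum. A fixed multiple of $\FF_m$ contains the class of \citet{fang2023}, as one sees by continuing their profiles by constants outside $[-1,1]$. We study
\[
\dist(\FF_m,\HH)=\sup_{f\in\FF_m}\inf_{h\in\HH}\|f-h\|_{B_1},\qquad
\Risk_n(\HH)=\sup_{\rho:\,f_\rho\in\FF_m}\EE\|\pi_Mf_{D,\HH}-f_\rho\|_\rho^2 .
\]
Because $\FF_m$ contains a univariate H\"older ball, every estimator has worst-case risk at least $cn^{-2\alpha/(2\alpha+1)}$; see \citet{stone1982} and \citet[Section 3.4]{fang2023}.

\section{Main results}

\subsection{Approximation without bounds on the profiles}

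With at most two ridge functions, no additional directions are needed. Proofs not given in this section are in the appendix.

\begin{theorem}\label{two}
If $m\le2$, then $\dist(\FF_m,\SP_{m,N})\le CN^{-\alpha}$ for all $N\ge1$.
\end{theorem}

For general $m$, each further group of directions reduces the loss in the exponent by a fixed factor.

\begin{theorem}\label{upper}
There are an integer $K$ and $\theta\in(0,1)$, depending only on $m$ and $d$, such that for all integers $L,N\ge1$,
\[
\dist(\FF_m,\SP_{KL,N})\le CN^{-\alpha(1-\theta^L)}.
\]
Consequently, $\dist(\FF_m,\HH_{J,N})\le CN^{-\alpha+Ce^{-cJ}}$ for all $J,N\ge1$.
\end{theorem}

\begin{remark}
In outline, the construction is as follows. The part of $f$ at frequency $N2^{-u}$ is rewritten using a small stencil of directions, of aperture $2^w/N$, around each cluster of the $\xi_j$. Too narrow a stencil needs large profiles, and too wide a stencil reproduces the target poorly. Both errors are acceptable when $w/u$ lies in a certain fixed interval. One aperture therefore serves a range of $u$ of fixed ratio, and $O(\log\log N)$ apertures cover $1\le u\le\log_2N$.
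\end{remark}

\subsection{Oracle inequality}

The next bound follows from standard tools. It requires no constraint on the weights, which is convenient because our approximants have large ones.

\begin{lemma}\label{oracle}
For $\HH=\HH_{J,k,N}$ and every $\rho$,
\[
\EE\|\pi_Mf_{D,\HH}-f_\rho\|_\rho^2\le C\,\frac{(N+J^2)\log(nNJ)}{n}+2\inf_{h\in\HH}\|h-f_\rho\|_\rho^2 .
\]
\end{lemma}

\subsection{Mean squared error}

\begin{theorem}\label{mse}
Let $N=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$. For every $m$ and $1\le J\le\log n$,
\[
\Risk_n(\HH_{J,N})\le C\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}n^{Ce^{-cJ}} .
\]
If $m\le2$ and $J=\lceil(md-1)/(S-1)\rceil$, then $\Risk_n(\HH_{J,m,N})\le C(\log n/n)^{2\alpha/(2\alpha+1)}$.
\end{theorem}

\begin{proof}
In both cases $J^2\le CN$ and $N\le n$. The first term in Lemma \ref{oracle} is therefore at most $CN\log n/n$, which has the same order as $N^{-2\alpha}$. Bound the second term by Theorem \ref{upper} in the first case, and by Theorem \ref{two} and (\ref{inclusion}) in the second.
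\end{proof}

\subsection{Lower bounds for three or more ridge functions}

We begin with networks that read as many features as the target has directions.

\begin{theorem}\label{mreadouts}
Let $m\ge3$. For every $J$ there is $c_J>0$ such that, for all $N\ge1$,
\[
\dist(\FF_m,\HH_{J,m,N})\ge c_JN^{-\frac{2\alpha}{m-1+\alpha}} .
\]
\end{theorem}

No fixed number of features restores the exponent $\alpha$. Let $\mu$ be the uniform distribution on $B_1$, and put
\[
\gamma_k=(\alpha/4)^{k+1}.
\]

\begin{theorem}\label{lower}
For all $J,N\ge1$ and $1\le k\le d_J$, there is $f\in\FF_3$ with
\[
\inf_{h\in\HH_{J,k,N}}\|\pi_Mh-f\|_{L^2(\mu)}\ge e^{-CJ^2}N^{-\alpha+\gamma_k}.
\]
The same holds for $\SP_{k,N}$, for every $k\ge1$, with $e^{-Ck}$ in place of $e^{-CJ^2}$.
\end{theorem}

Clipping cannot increase the error, so these are also lower bounds for $\dist$. Theorems \ref{upper} and \ref{lower} show that, for $m\ge3$, order $\log\log N$ directions are necessary and sufficient for $\dist(\FF_m,\SP_{k,N})=O(N^{-\alpha})$. Least squares cannot make up for missing directions by using more neurons.

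\begin{theorem}\label{mselower}
Let $m\ge3$. For all $J,N\ge1$ and $1\le k\le d_J$,
\[
\Risk_n(\HH_{J,k,N})\ge e^{-CJ^2}n^{-\frac{2\alpha}{2\alpha+1}+\frac29\gamma_k}\ge e^{-CJ^2}n^{-\frac{2\alpha}{2\alpha+1}+e^{-CJ}} .
\]
\end{theorem}

\begin{corollary}\label{depth}
Let $m\ge3$. There are $c_1,C_1>0$ such that, for all sufficiently large $n$,
\begin{align*}
\inf_N\Risk_n(\HH_{J,N})&\le C(\log n/n)^{\frac{2\alpha}{2\alpha+1}}&&\text{if } C_1\log\log n\le J\le\log n,\\
\inf_N\Risk_n(\HH_{J,N})&\ge n^{-\frac{2\alpha}{2\alpha+1}}e^{\sqrt{\log n}}&&\text{if } J\le c_1\log\log n .
\end{align*}
\end{corollary}

\begin{proof}
For large $C_1$, the factor $n^{Ce^{-cJ}}$ in Theorem \ref{mse} is bounded. For small $c_1$, in Theorem \ref{mselower} we have $e^{-CJ}\log n\ge(\log n)^{3/4}$, while $J^2=O((\log\log n)^2)$.
\end{proof}

\begin{remark}
These are worst-case statements, and they are consistent with \citet{fang2023}. Their theorem applies to each fixed target with H\"older profiles, with a constant depending on the profiles. The hard targets in Theorem \ref{lower} have nearly parallel directions. They converge to a single function of the form $x_2^2g(x_1)$, which satisfies the approximation lower bound for all $J$, $k$ and $N$ at once.
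\end{remark}

\section{Conclusion and discussion}

When the norm constraint is moved from the profiles to the regression function, the optimal exponent is unchanged, but the network needed to attain it changes. Starting at three ridge functions, the depth must grow like $\log\log n$. The extra layers supply auxiliary directions at many angular scales around the true ones.

The depth lower bound uses the fact that each output neuron reads one coordinate. A dense output layer can create directions by itself; for a shallow dense network, our results instead determine the order of the number of distinct directions it must use. Several points remain open. We have not matched the constants $c_1$ and $C_1$, removed the log factor, or shown that the exponent in Theorem \ref{mreadouts} is sharp. Our upper bounds use regularity on a ball larger than the input space, and we do not know whether regularity on $B_1$ alone suffices. The lower bounds hold for that larger class as well.

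\begin{thebibliography}{99}\small
\bibitem[Aliev and Ismailov(2020)]{aliev2020} R.~A. Aliev and V.~E. Ismailov. A representation problem for smooth sums of ridge functions. \emph{J. Approx. Theory}, 257, 2020.
\bibitem[Bartlett et~al.(1998)]{bartlett1998} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 1998.
\bibitem[Bartlett et~al.(2019)]{bartlett2019} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[Bauer and Kohler(2019)]{bauer2019} B.~Bauer and M.~Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Buhmann and Pinkus(1999)]{buhmann1999} M.~D. Buhmann and A.~Pinkus. Identifying linear combinations of ridge functions. \emph{Adv. in Appl. Math.}, 22, 1999.
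\bibitem[Chen(1991)]{chen1991} H.~Chen. Estimation of a projection-pursuit type regression model. \emph{Ann. Statist.}, 19, 1991.
\bibitem[Diaconis and Shahshahani(1984)]{diaconis1984} P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.}, 5, 1984.
\bibitem[Fang and Cheng(2023)]{fang2023} Z.~Fang and G.~Cheng. Optimal convergence rates of deep convolutional neural networks: additive ridge functions. \emph{Trans. Mach. Learn. Res.}, 2023. arXiv:2202.12119.
\bibitem[Fang et~al.(2020)]{fang2020} Z.~Fang, H.~Feng, S.~Huang, and D.-X. Zhou. Theory of deep convolutional neural networks II: spherical analysis. \emph{Neural Networks}, 131, 2020.
\bibitem[Friedman and Stuetzle(1981)]{friedman1981} J.~H. Friedman and W.~Stuetzle. Projection pursuit regression. \emph{J. Amer. Statist. Assoc.}, 76, 1981.
\bibitem[Geuchen et~al.(2024)]{geuchen2024} P.~Geuchen, P.~Salanevich, O.~Schavemaker, and F.~Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
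\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[Kergin(1980)]{kergin1980} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29, 1980.
\bibitem[Konyagin et~al.(2018)]{konyagin2018} S.~V. Konyagin, A.~A. Kuleshov, and V.~E. Maiorov. Some problems in the theory of ridge functions. \emph{Proc. Steklov Inst. Math.}, 301, 2018.
\bibitem[Maiorov(2010)]{maiorov2010} V.~Maiorov. Geometric properties of the ridge function manifold. \emph{Adv. Comput. Math.}, 32, 2010.
\bibitem[Mao et~al.(2021)]{mao2021} T.~Mao, Z.~Shi, and D.-X. Zhou. Theory of deep convolutional neural networks III: approximating radial functions. \emph{Neural Networks}, 144, 2021.
\bibitem[Petersen et~al.(2021)]{petersen2021} P.~Petersen, M.~Raslan, and F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.}, 21, 2021.
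\bibitem[Petrushev(1998)]{petrushev1998} P.~P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.}, 30, 1998.
\bibitem[Schmidt-Hieber(2020)]{schmidt2020} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Stone(1982)]{stone1982} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Yang et~al.(2024)]{yang2024} Y.~Yang, H.~Feng, and D.-X. Zhou. On the rates of convergence for learning with convolutional neural networks. arXiv:2403.16459, 2024.
\bibitem[Yarotsky(2017)]{yarotsky2017} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem[Zhou(2020)]{zhou2020} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.}, 48, 2020.
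\end{thebibliography}

\appendix
\section{Appendix: Proof of Main Results}

Two classical devices are used throughout. A ridge function is removed by differentiating or differencing along its level sets \citep{diaconis1984,buhmann1999}. A piecewise linear function is distinguished from a curved one on a segment without knots, as in \citet{yarotsky2017}. We also note that a continuous function with $q$ linear pieces on a bounded interval is a combination of $q+1$ ReLU neurons.

\subsection*{Proof of Theorem \ref{two}}

For each integer $q\ge4$ we obtain error $Cq^{-\alpha}$ with $Cq$ neurons. This suffices, since the zero function handles bounded $N$. For $m=1$ the profile is a restriction of $f$ to a line, and we interpolate it. Let $m=2$, and let $\vartheta$ be the sine of the angle between $\xi_1$ and $\xi_2$.

Suppose $\vartheta\ge1/q$. For $0<\delta\le1/(2q)$, choose $v\perp\xi_1$ with $v\cdot\xi_2=\delta$ and $|v|=\delta/\vartheta\le1/2$. If $[t,t+2\delta]\subset[-1,1]$, then
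\[
|\Delta_\delta^2g_2(t)|=|\Delta_v\Delta_{\delta\xi_2}f(t\xi_2)|\le2\delta^\alpha .
\]
The same holds for $g_1$. Apply Lemma \ref{whitney} on a mesh of size $1/q$.

Suppose $\vartheta<1/q$. In two suitable orthonormal coordinates, $f=g_1(t)+G(t+\tau z)$ with $|\tau|\le2/q$. We have $\Delta^2_{(0,\delta)}f=\Delta_{(\tau\delta,0)}\Delta_{(0,\delta)}f$, which is at most $2|\tau|^\alpha$ in absolute value when $|t|\le1$ and $[z,z+2\delta]\subset[-1,1]$. By Lemma \ref{whitney},
\[
|f(t,z)-a(t)-zb(t)|\le2|\tau|^\alpha\quad(|t|,|z|\le1),\qquad\text{where } a(t)\pm b(t)=f(t,\pm1).
\]
Both $a$ and $b$ have H\"older constant at most $1$ on $[-3/2,3/2]$. If $V'=b$, it follows that $f$ is within $Cq^{-\alpha}$ of
\[
(a-qV)(t)+qV(t+z/q).
\]
On $[-5/4,5/4]$, both profiles have second differences $O(q^{-\alpha})$ for steps up to $1/q$. Another application of Lemma \ref{whitney} completes the proof. \qed

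\subsection*{Proof of Theorem \ref{upper}}

Put $A=2m^2$. Fix unit vectors $\xi_1,\dots,\xi_m$ and $0<\epsilon\le1/(4m)$. Join two indices if the sine of the angle between their directions is less than $\epsilon$, and call the connected components \emph{clusters}. For a cluster $I$, let $e$ be one of its directions. Every line $\RR\xi_j$, $j\in I$, makes an angle at most $m\pi\epsilon/2\le\pi/8$ with $e$, so
\[
\xi_j/(\xi_j\cdot e)=e+\epsilon s_j,\qquad s_j\perp e,\quad|s_j|\le2m .
\]
Write $x=te+z$ with $z\in e^\perp\cong\RR^{d-1}$. A ridge function with direction $\xi_j$, $j\in I$, can then be written as $G_j(t+\epsilon s_j\cdot z)$.

The individual profiles in a cluster cannot be bounded. The key lemma bounds their moments with respect to the slopes $s_j$.

\begin{lemma}\label{moments}
Let $F=\sum_{j=1}^mF_j$, where $F_j$ is a smooth ridge function with direction $\xi_j$. Let $I$ be a cluster, and write $F_j=G_j(t+\epsilon s_j\cdot z)$ for $j\in I$. For every polynomial $Q$ on $\RR^{d-1}$,
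\[
\epsilon^A\Big\|\sum_{j\in I}Q(s_j)\,G_j^{(A)}(t+\epsilon s_j\cdot z)\Big\|_{B_{3/2}}\le C_Q\max_{0\le a\le2A}\epsilon^a\|\partial_t^aF\|_{B_{7/4}} .
\]
Here $C_Q$ depends only on $m$, $d$ and bounds for the degree and the coefficients of $Q$.
\end{lemma}

\begin{proof}
Denote the maximum on the right by $\Gamma$. Label the indices so that $I=\{1,\dots,l\}$, and put $q=m-l$ and $\opT=\epsilon\partial_t$. Then $\nabla_zF_j=s_j\opT F_j$ for $j\in I$.

\emph{Step 1: isolating the cluster.} For $i\notin I$ and $j\in I$, the component of $e+\epsilon s_j$ orthogonal to $\xi_i$ has length at least $\epsilon$. Hence there is $v_{ij}\perp\xi_i$ with $v_{ij}\cdot(e+\epsilon s_j)=1$ and $|v_{ij}|\le1/\epsilon$. It satisfies $|v_{ij}\cdot e|\le1+2m$. Thus $\epsilon\partial_{v_{ij}}$ is a linear form in $(\opT,\nabla_z)$ with bounded coefficients. The operator $V_j=\prod_{i\notin I}(\epsilon\partial_{v_{ij}})$ annihilates every $F_i$ with $i\notin I$, and $V_jF_j=\opT^qF_j$. Therefore
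\[
U_0:=\Big(\opT^{ql}-\prod_{j\in I}(\opT^q-V_j)\Big)F=\sum_{j\in I}\opT^{ql}F_j .
\]
With the vector operators $\opD_j=\nabla_z-s_j\opT$, define for $0\le r\le l$ the tensors
\begin{equation}\label{Ur}
U_r=(\opD_1\otimes\dots\otimes\opD_r)U_0=\sum_{j\in I}(s_j-s_1)\otimes\dots\otimes(s_j-s_r)\,\opT^{ql+r}F_j .
\end{equation}
In particular, $U_l=0$.

\emph{Step 2: bounding these tensors.} Fix $0\le a\le A-ql$ and $r<l$. Let $\kappa=1/(8m)$, and let $\omega$ be a fixed smooth probability density on $\RR^{d-1}$ supported in $|u|\le\kappa$. For $x\in B_{3/2+2r\kappa}$ and $u\in e^\perp$ with $|u|\le\kappa$, put
\[
x_u=x+u-\epsilon(s_{r+1}\cdot u)e .
\]
Then $|x_u-x|\le2\kappa$, so $x_u\in B_{7/4}$, and differentiation in $u$ acts as $\opD_{r+1}$.

Each entry of $\opT^aU_r$ is obtained from $F$ by a polynomial in $(\opT,\nabla_z)$ with bounded coefficients and degree at most $A+m\le2A$. Substitute $\nabla_z=\opD_{r+1}+s_{r+1}\opT$, and integrate by parts to move every $\opD_{r+1}$ onto $\omega$. This gives
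\[
\Big|\int(\opT^aU_r)(x_u)\,\omega(u)\,du\Big|\le C\Gamma .
\]
The gradient in $u$ of $(\opT^aU_r)(x_u)$ is $(\opT^aU_{r+1})(x_u)$. Comparing the value at $u=0$ with the average, we get
\[
\|\opT^aU_r\|_{B_{3/2+2r\kappa}}\le C\Gamma+C\|\opT^aU_{r+1}\|_{B_{3/2+2(r+1)\kappa}} .
\]
Downward induction from $U_l=0$ yields $\|\opT^aU_r\|_{B_{3/2}}\le C\Gamma$.

\emph{Step 3: expanding $Q$.} We use the multivariate Newton expansion familiar from the interpolation of \citet{kergin1980}. Write $Q(s)=Q(s_1)+Q_1(s)\cdot(s-s_1)$, where $Q_1(s)=\int_0^1\nabla Q(s_1+u(s-s_1))\,du$. Expand the entries of $Q_1$ at $s_2$ in the same way, and continue. After $l$ steps, the remainder vanishes at every $s_j$, $j\in I$. So there are constant tensors $c_r$, bounded by $C_Q$, with
\[
Q(s_j)=\sum_{r<l}\big\langle c_r,(s_j-s_1)\otimes\dots\otimes(s_j-s_r)\big\rangle\qquad(j\in I).
\]
Since $ql+l\le A$, (\ref{Ur}) gives $\sum_{j\in I}Q(s_j)\opT^AF_j=\sum_{r<l}\langle c_r,\opT^{A-ql-r}U_r\rangle$. Step 2 bounds the right side.
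\end{proof}

We next split $f\in\FF_m$ into frequency bands. Fix a smooth radial $\varphi$ supported in $B_{1/4}$, with integral $1$ and vanishing moments of orders $1,\dots,A$. A finite combination of dilates of a radial bump will do. Write $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$, and similarly for other kernels. The Fourier transform of $\varphi_{1/2}-\varphi$ is an entire function of the squared length of the frequency, with a zero of order at least $A/2+1$. By the Paley--Wiener theorem,
\[
\varphi_{1/2}-\varphi=(\nabla^2)^{A/2}\chi,
\]
where $\nabla^2$ is the Laplacian and $\chi$ is smooth, supported in $B_{1/4}$, and of integral zero.

Let $P$ be the Taylor polynomial of $f*\varphi$ of degree $A-1$ at the origin. Its coefficients are bounded by $C$. Put $f_0=f*\varphi-P$ and, for $i\ge1$,
\[
f_i=f*(\varphi_{2^{-i}}-\varphi_{2^{1-i}})=(\nabla^2)^{A/2}\tilde f_i,\qquad \tilde f_i=2^{(1-i)A}f*\chi_{2^{1-i}} .
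\]
Convolution and Taylor expansion act term by term on (\ref{ridge}). Hence all $f_i$ and $\tilde f_i$ are smooth ridge sums with directions $\xi_1,\dots,\xi_m$, and the profiles of $f_0$ have vanishing derivatives of orders $0,\dots,A-1$ at zero. The H\"older bound on $f$ gives, for every multi-index $\beta$,
\begin{equation}\label{bands}
\|\partial^\beta f_0\|_{B_{7/4}}\le C_\beta,\qquad
\|\partial^\beta\tilde f_i\|_{B_{7/4}}\le C_\beta2^{i(|\beta|-A-\alpha)},\qquad
\Big\|f-P-\sum_{i=0}^{i_1}f_i\Big\|_{B_1}\le C2^{-\alpha i_1}.
\end{equation}

\begin{lemma}\label{stencil}
For $0<\epsilon\le1/(4m)$ there is a set $Z_\epsilon$ of at most $K_0=K_0(m,d)$ unit vectors with the following property. For every $i\ge0$ such that $\lambda=2^i$ satisfies $\eta:=\lambda\epsilon\le1$, there are smooth functions $H_\zeta$, $\zeta\in Z_\epsilon$, with
\[
\Big\|f_i-\sum_{\zeta\in Z_\epsilon}H_\zeta(\zeta\cdot x)\Big\|_{B_1}\le C\lambda^{-\alpha}\eta^{16A},\qquad
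\|H_\zeta''\|_{[-1,1]}\le C\lambda^{2-\alpha}\eta^{-A}.
\]
\end{lemma}

\begin{proof}
Let $p=17A$. We treat each cluster $I$ separately. Write the corresponding part of $f_i$ as $F_I=\sum_{j\in I}G_j(t+\epsilon s_j\cdot z)$. We need the estimate
\begin{equation}\label{bandmoment}
\Big|\sum_{j\in I}Q(s_j)G_j^{(r)}(t+\epsilon s_j\cdot z)\Big|\le C_Q\lambda^{r-\alpha}\eta^{-A}
\end{equation}
on $B_{3/2}$ for $r=p$, and on the segment $z=0$, $|t|\le3/2$ for $r=2$.

If $i\ge1$, then $G_j=(1+\epsilon^2|s_j|^2)^{A/2}\tilde G_j^{(A)}$, where the $\tilde G_j$ are the profiles of $\tilde f_i$. Apply Lemma \ref{moments} to $\partial_t^r\tilde f_i$ and the polynomial $Q(s)(1+\epsilon^2|s|^2)^{A/2}$. By (\ref{bands}) and $\eta\le1$, the resulting bound is $C_Q\epsilon^{-A}\lambda^{r-A-\alpha}$, which is (\ref{bandmoment}). If $i=0$, applying the lemma to $\partial_t^{r-A}f_0$ proves (\ref{bandmoment}) on $B_{3/2}$ for $A\le r\le p$. The case $r=2$, $z=0$ follows from $r=A$ by integrating from $t=0$.

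Fix a finite subset $\Omega$ of the unit ball of $\RR^{d-1}$ on which interpolation by polynomials of degree less than $p$ is uniquely solvable. Let $Q_v$, $v\in\Omega$, be its Lagrange basis, and define
\[
H_v=\sum_{j\in I}Q_v(s_j)G_j,\qquad \widehat F_I=\sum_{v\in\Omega}H_v(t+\epsilon v\cdot z).
\]
By (\ref{bandmoment}), $\|H_v^{(r)}\|_{[-3/2,3/2]}\le C\lambda^{r-\alpha}\eta^{-A}$ for $r=2$ and $r=p$. For a multi-index $\beta$,
\[
\partial_z^\beta F_I=\epsilon^{|\beta|}\sum_{j\in I}s_j^\beta G_j^{(|\beta|)}(t+\epsilon s_j\cdot z),\qquad
\partial_z^\beta\widehat F_I=\epsilon^{|\beta|}\sum_{v\in\Omega}v^\beta H_v^{(|\beta|)}(t+\epsilon v\cdot z).
\]
For $|\beta|<p$ these agree at $z=0$, because $\sum_vv^\beta Q_v(s)=s^\beta$. For $|\beta|=p$ both are bounded on $B_1$ by $C\epsilon^p\lambda^{p-\alpha}\eta^{-A}=C\lambda^{-\alpha}\eta^{16A}$. Taylor's formula in $z$ gives the same bound for $F_I-\widehat F_I$.

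Finally, let $Z_\epsilon$ consist of the normalized vectors $e+\epsilon v$, over all clusters and all $v\in\Omega$. This set does not depend on $i$. Normalization rescales the arguments of the profiles by factors in $[1,3/2]$.
\end{proof}

We now choose the apertures. Let $b$ be a positive integer, put $\Lambda=2^b$, and set
\[
\kappa_1=1-\frac1{2A},\qquad\kappa_2=1-\frac1{8A},\qquad\theta=\frac{\kappa_1}{\kappa_2},\qquad u_\ell=\theta^\ell b,\qquad\epsilon_\ell=2^{\kappa_2u_\ell-b}.
\]
For $\ell\ge1$ we have $\epsilon_\ell\le2^{-b/(2A)}$, which is at most $1/(4m)$ once $b\ge b_0(m)$. We construct an approximant with error $C\Lambda^{-\alpha(1-\theta^L)}=C\Lambda^{-\alpha}2^{\alpha u_L}$. We may assume $u_{L-1}\ge1$, since otherwise we replace $L$ by the first index with $u_L<1$. Then $u_\ell\ge\theta^{\ell-L+1}$, so
\begin{equation}\label{summable}
\sum_{\ell=1}^L2^{-u_\ell/8}\le C .
\end{equation}

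For $1\le\ell\le L$, assign the band $i$ to group $\ell$ if $u:=b-i$ lies in $(u_\ell,u_{\ell-1}]$, and apply Lemma \ref{stencil} to it with $\epsilon=\epsilon_\ell$. Since $\kappa_1u\le\kappa_2u_\ell\le\kappa_2u$, we have
\[
2^{-u/(2A)}\le\eta\le2^{-u/(8A)} .
\]
Using $\alpha\le1$, the error for this band is at most $C\Lambda^{-\alpha}2^{-u}$, and the second derivatives of its profiles are at most $C\Lambda^{2-\alpha}2^{-u/2}$. The errors of all assigned bands sum to at most $C\Lambda^{-\alpha}$.

Within group $\ell$, add the profiles belonging to the same direction. This leaves at most $K_0$ profiles, with second derivatives at most $C\Lambda^{2-\alpha}2^{-u_\ell/2}$. Interpolate each linearly on $\lceil\Lambda2^{-u_\ell/8}\rceil$ equal subintervals of $[-1,1]$. The interpolation error is at most $C\Lambda^{-\alpha}2^{-u_\ell/4}$. By (\ref{summable}) and $\Lambda2^{-u_\ell/8}\ge1$, all groups together use at most $C\Lambda$ neurons and have interpolation error at most $C\Lambda^{-\alpha}$.

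Polynomials of degree less than $A$ are spanned by finitely many fixed powers of linear forms. So $P$ is approximated within $C\Lambda^{-2}$ using $C\Lambda$ neurons and $K_1(m,d)$ directions. The assigned bands are those with $0\le i<b-u_L$, and by (\ref{bands}) the omitted part of $f$ is at most $C\Lambda^{-\alpha}2^{\alpha u_L}$.

We have obtained the required error with at most $KL$ directions, where $K=K_0+K_1$, and at most $C_02^b$ neurons. Given $N$, take the largest $b$ with $C_02^b\le N$; if $N<C_02^{b_0}$, use the zero function. This proves the first assertion. The second follows from (\ref{inclusion}) with $L=\lfloor J/(Kd)\rfloor$, and is trivial when this number is zero. \qed

\subsection*{Proof of Lemma \ref{oracle}}

We count sign patterns layer by layer, following \citet{bartlett1998}. Fix $n$ input points and $0<\delta\le1$. The convolutional layers have $w\le(3S+2)J$ parameters. Once the activation patterns in the earlier layers are fixed, the $nd_j$ inputs to the ReLUs of layer $j$ are polynomials of degree at most $j$ in these parameters. By Lemma \ref{signs}, there are at most $(4enJd_J)^{wJ}$ patterns in the convolutional layers.

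There are at most $d_J^N$ choices of $p_1,\dots,p_N$. Apply Lemma \ref{signs}, now with $w+3N$ variables, to the $nN$ inputs of the output neurons. Apply it once more to the differences between the $n$ outputs and the points of a grid in $[-M,M]$ that contains $\pm M$ and has mesh at most $\delta/2$. All these polynomials have degree at most $J+2$. Two networks with the same patterns have clipped outputs within $\delta/2$ at all $n$ points. Hence the empirical covering numbers of $\pi_M\HH$ satisfy
\[
\log\mathcal N_1(\delta)\le C(N+J^2)\log(nNJ/\delta).
\]
Let $\hat f=\pi_Mf_{D,\HH}$. Integrating the tail bound in Lemma \ref{deviation} gives
\[
\EE\|\hat f-f_\rho\|_\rho^2\le C\frac{(N+J^2)\log(nNJ)}n+2\,\EE\big[\mathcal E_D(\hat f)-\mathcal E_D(f_\rho)\big].
\]
For every fixed $h\in\HH$ we have $\mathcal E_D(\hat f)\le\mathcal E_D(h)+n^{-2}$. So the last expectation is at most $\|h-f_\rho\|^2_\rho+n^{-2}$. \qed

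\subsection*{Proof of Theorem \ref{mreadouts}}

In this proof, constants may also depend on $J$. By monotonicity in $N$, it suffices to treat large $N$. Let $\epsilon=\kappa N^{-2/(m-1+\alpha)}$, where $\kappa\in(0,1]$ is a small constant to be chosen, and let
\[
f(x)=x_2^{m-1}\big(1+\epsilon^\alpha\cos(x_1/\epsilon)\big).
\]
By Lemma \ref{closure}, a fixed multiple of $f$ is a uniform limit of members of $\FF_m$. It is therefore enough to prove $\|f-h\|_{B_1}\ge c\epsilon^\alpha$ for all $h\in\HH_{J,m,N}$.

Take the cube from Lemma \ref{cell} and fix $x_3,\dots,x_d$. On a square of fixed half side $R=R(J)$, we obtain
\[
h=\sum_{\nu=1}^mh_\nu(a_\nu x_1+b_\nu x_2),
\]
where the $h_\nu$ are continuous and piecewise linear with at most $N$ knots. Constant terms are assigned the direction $(1,0)$.

\emph{Case 1: $|b_\nu|>\epsilon|a_\nu|$ for some $\nu$.} Use the variables $t=x_1/\epsilon$ and $z=x_2$. Choose unit vectors $(u_\nu,v_\nu)$ such that $u_\nu\partial_t+v_\nu\partial_z$ annihilates the $\nu$th term. Then $\max_\nu|u_\nu|\ge2^{-1/2}$. The product $\opD$ of these $m$ operators annihilates $h$, as a distribution, and also $z^{m-1}$. Thus
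\[
\opD(f-h)=\epsilon^\alpha\Phi,\qquad\Phi=\operatorname{Re}\big(e^{\mathrm it}p(z)\big),\qquad p=\prod_{\nu=1}^m(\mathrm iu_\nu+v_\nu\partial_z)\,z^{m-1}.
\]
If exactly $r$ of the $u_\nu$ vanish, then $r\le m-1$ and $p$ has degree $m-1-r$. In particular, $\Phi$ is a nonzero real analytic function.

Let $\omega$ be a fixed nonzero, nonnegative smooth bump supported in $(-R,R)^2$, translated to the center of our square in the variables $(t,z)$. Its support lies in the image of the square because $\epsilon\le1$. The vectors $(u_\nu,v_\nu)$ and the center, with $t$ taken modulo $2\pi$, range over a compact set. Hence $\int\omega\Phi^2\ge c$ and $\|\opD(\omega\Phi)\|_{L^1}\le C$. Testing against $\omega\Phi$ gives $\|f-h\|_{B_1}\ge c\epsilon^\alpha$.

\emph{Case 2: $|b_\nu|\le\epsilon|a_\nu|$ for all $\nu$.} Use the variables $t=x_1+(b_m/a_m)x_2$ and $z=x_2$. After rescaling the profiles, on a square of half side $R/2$ we have
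\[
h=h_m(t)+\sum_{\nu<m}h_\nu(t+\tau_\nu z),\qquad|\tau_\nu|\le2\epsilon .
\]
Divide the range of $t$ into $2m$ equal parts. In each of $m-2$ nonadjacent parts, choose an open interval of length $R/(4mN)$ without knots of $h_m$. The centers $t_1,\dots,t_{m-2}$ of these intervals are at least $R/(2m)$ apart.

By the Hermite--Genocchi formula, there is a probability measure $\beta$ on the convex hull of the centers such that $\int\phi^{(m-3)}d\beta$ equals $(m-3)!$ times the divided difference of $\phi$ at $t_1,\dots,t_{m-2}$. For $m=3$ it is a point mass. Let $\omega_N$ be a smooth bump of integral one, supported in $|t|<R/(8mN)$, with $\|\omega_N^{(r)}\|_{L^1}\le CN^r$ for $r\le2$. Then $\Psi=\beta*\omega_N$ has integral one, and
\[
\Psi^{(m-3)}=\sum_l\lambda_l\,\omega_N(\cdot-t_l),\qquad|\lambda_l|\le C .
\]
Since $h_m$ is affine on the support of each summand, $\int h_m\Psi^{(m-1)}=0$. Moreover, $\|\Psi^{(r)}\|_{L^1}$ is at most $C$ for $r\le m-3$, at most $CN$ for $r=m-2$, and at most $CN^2$ for $r=m-1$.

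Let $\opD=\prod_{\nu<m}(\partial_z-\tau_\nu\partial_t)$, and let $\omega(z)$ be a bump of integral one and fixed shape, supported in the range of $z$. The distribution $\opD h$ is a multiple of $h_m^{(m-1)}(t)$, so it vanishes when tested against $\Psi(t)\omega(z)$. On the other hand, $\opD z^{m-1}=(m-1)!$. Integration by parts gives
\[
(m-1)!\le C\big(1+\epsilon^{m-2}N+\epsilon^{m-1}N^2\big)\,\|h-x_2^{m-1}\|_{B_1}.
\]
For fixed $\kappa$ and large $N$, the largest term in parentheses is $\epsilon^{m-1}N^2=\kappa^{m-1+\alpha}\epsilon^{-\alpha}$, because $m-1+\alpha>2$. The constant $C$ does not depend on $\kappa$. For small $\kappa$ we therefore have $\|h-x_2^{m-1}\|_{B_1}\ge2\epsilon^\alpha$, and so $\|h-f\|_{B_1}\ge\epsilon^\alpha$. \qed

\subsection*{Proof of Theorem \ref{lower}}

Define
\[
f_*(x)=x_2^2\,g(x_1),\qquad g(u)=\sum_{j\ge1}a_j\cos(\pi64^ju),\qquad a_j=j^{-2}64^{-j\alpha}.
\]
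The $j$th term has H\"older norm $O(j^{-2})$, so $g$ is bounded and $\alpha$-H\"older. For $t=64^{-j}$ and $r\ge2$, we claim that
\begin{equation}\label{lacunary}
|\Delta_t^rg(u)|\ge2^ra_j\big(|\cos(\pi u/t)|-\tfrac14\big).
\end{equation}
Indeed, the terms with index greater than $j$ are $t$-periodic, and the $j$th term is multiplied by $(-2)^r$. Since $a_{j-l}\le4^l64^la_j$, the earlier terms contribute at most
\[
2^ra_j\sum_{l\ge1}4^l64^l\Big(\frac\pi2\,64^{-l}\Big)^2=\frac{\pi^2}{60}\,2^ra_j<\frac14\,2^ra_j .
\]

The next lemma finds an angular scale that the approximant does not use, and tests the target at that scale.

\begin{lemma}\label{gap}
Let $E\subset B_1$ be an axis-parallel cube of half side $3R$. Suppose that $h=\sum_{\nu=1}^kh_\nu(\zeta_\nu\cdot x)$ on $E$, where the $h_\nu$ are continuous and piecewise linear with at most $N$ knots in total. Then
\[
|h-f_*|\ge e^{-Ck}R^5N^{-\alpha+\gamma_k}
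\]
on a subset of $E$ of volume at least $2^{-k}(2R)^d/48$.
\end{lemma}

\begin{proof}
Define the slope of a vector $\zeta$ as $|\zeta\cdot e_2|/|\zeta\cdot e_1|\in[0,\infty]$, taken to be zero if $\zeta\cdot e_2=0$. Let $\epsilon_\ell=N^{-1+(\alpha/4)^\ell}$ for $0\le\ell\le k+1$. For some $\ell\in\{1,\dots,k+1\}$, the interval $(\epsilon_\ell,\epsilon_{\ell-1})$ contains none of the $k$ slopes. Call a term \emph{near} if its slope is at most $\epsilon_\ell$, and \emph{far} otherwise. With $\beta=(\alpha/4)^\ell\ge\gamma_k$, we have
\[
N\epsilon_\ell=N^\beta,\qquad\epsilon_{\ell-1}^\alpha=N^{-\alpha+4\beta}.
\]

Put $r=k+2$ and $\delta=R\,2^{-r-2}N^{-\beta}$. Let $t=64^{-j}$ be the largest number of this form with $t\le R\epsilon_{\ell-1}/r$. For each far direction $\zeta$, take the vector
\[
te_1-t\,\frac{\zeta\cdot e_1}{\zeta\cdot e_2}\,e_2 ,
\]
which is orthogonal to $\zeta$ and has coordinates at most $R/r$ in absolute value. Add copies of $te_1$ to obtain exactly $r$ vectors $v_1,\dots,v_r$, and set
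\[
\opD=\Delta_{\delta e_2}^2\,\Delta_{v_1}\cdots\Delta_{v_r}.
\]
This operator combines $3\cdot2^r$ translates, with absolute coefficients summing to $4\cdot2^r$. Let $X$ be uniform on the cube of half side $R$ concentric with $E$. All points used by $\opD$ at $X$ lie in $E$.

First consider the target. We have $\opD f_*(X)=2\delta^2\Delta_t^rg(X_1)$. The inequality $|\cos(\pi u/t)|\ge1/2$ holds on two thirds of each interval of length $t$, and $2R/t\ge6$. By (\ref{lacunary}), with probability at least $1/2$,
\[
|\opD f_*(X)|\ge2^{r-1}\delta^2a_j .
\]

Next consider $h$. The far terms are annihilated by $\opD$. The near terms are annihilated unless one of $2^r$ segments, each of length $2\delta$ and parallel to $e_2$, crosses a knot hyperplane of a near term. Fix a segment and a knot, and condition on $X_2,\dots,X_d$. A crossing confines $X_1$ to an interval of length at most $2\delta\epsilon_\ell$, and is impossible if the slope is zero. Hence
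\[
\mathbb P\{\opD h(X)\ne0\}\le2^rN\delta\epsilon_\ell/R=1/4 .
\]

With probability at least $1/4$, therefore, one of the $3\cdot2^r$ translates of $X$ lies in the set where $|h-f_*|\ge\delta^2a_j/8$. This set has volume at least $(2R)^d/(12\cdot2^r)$, as required.

It remains to estimate $\delta^2a_j=\delta^2t^\alpha j^{-2}$. We have $t\ge R\epsilon_{\ell-1}/(64r)\ge R/(64rN)$, so $j\le CrR^{-1}\log(eN)$. Thus
\[
\delta^2a_j/8\ge e^{-Ck}R^5\,\frac{N^{-\alpha+2\beta}}{\log^2(eN)} .
\]
Finally, $N^\beta\ge(1+\frac\beta2\log N)^2\ge\frac14\gamma_k^2\log^2(eN)$ and $\gamma_k\ge e^{-Ck}$.
\end{proof}

By Lemma \ref{closure}, there is $c_0>0$ such that $c_0f_*$ is a uniform limit of members of $\FF_3$ and $\|c_0f_*\|_{B_1}\le1/2$. Since $M\ge1$,
\[
|\pi_Mh-c_0f_*|\ge\min\{|h-c_0f_*|,1/2\}.
\]
For $h\in\HH_{J,k,N}$, apply Lemma \ref{gap} to $h/c_0$ on the cube given by Lemma \ref{cell}. Here $R\ge e^{-CJ^2}$ and $k\le d_J\le CJ$, so
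\[
\|\pi_Mh-c_0f_*\|_{L^2(\mu)}\ge e^{-CJ^2}N^{-\alpha+\gamma_k}.
\]
For $h\in\SP_{k,N}$, use a fixed cube instead, which gives the factor $e^{-Ck}$. In either case, choose $f\in\FF_3$ whose uniform distance to $c_0f_*$ is less than half the bound. \qed

\subsection*{Proof of Theorem \ref{mselower}}

Write $\HH=\HH_{J,k,N}$ and $\beta=\alpha-\gamma_k$. First let $x$ have law $\mu$, and let $y\in\{-1,1\}$ have conditional mean $f(x)$, where $f\in\FF_3\subset\FF_m$ is given by Theorem \ref{lower}. This shows that
\begin{equation}\label{bias}
\Risk_n(\HH)\ge e^{-CJ^2}N^{-2\beta}.
\end{equation}

Next let $q=\min\{N,n\}$. Let $x$ be uniform on the points $z_l=(l/q)e_1$, $1\le l\le q$, and let $y$ be an independent random sign, so that $f_\rho=0$. With identity filters and suitable constant biases, the first coordinate of $h^{(J)}$ is $x_1$ plus a constant. So $\HH$ contains the span of the functions $\sigma(x_1-(l-1)/q)$, and it interpolates arbitrary values at the $z_l$.

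Let $n_l$ be the number of observations at $z_l$, and let $\bar y_l$ be their mean when $n_l\ge1$. The definition of least squares gives
\[
\sum_{l:\,n_l\ge1}\frac{n_l}n\big(f_{D,\HH}(z_l)-\bar y_l\big)^2\le n^{-2}.
\]
The same holds after clipping. For $n_l\ge1$ it follows that
\[
\big(\pi_Mf_{D,\HH}(z_l)\big)^2\ge\frac{\bar y_l^2}2-\frac1{nn_l}.
\]
Conditionally on the inputs, the right side has mean at least $1/(4n_l)$, since $n\ge4$. By the Cauchy--Schwarz inequality and $q\le n$,
\[
\EE\Big[\frac{\mathbf 1\{n_l\ge1\}}{n_l}\Big]\ge\frac{\mathbb P\{n_l\ge1\}^2}{\EE n_l}\ge(1-e^{-1})^2\,\frac qn .
\]
Consequently,
\begin{equation}\label{variance}
\Risk_n(\HH)\ge\frac{\min\{N,n\}}{16n}.
\end{equation}

Use (\ref{bias}) when $N\le n^{1/(2\beta+1)}$ and (\ref{variance}) otherwise. In both cases $\Risk_n(\HH)\ge e^{-CJ^2}n^{-2\beta/(2\beta+1)}$. To finish, note that
\[
\frac{2\alpha}{2\alpha+1}-\frac{2\beta}{2\beta+1}=\frac{2\gamma_k}{(2\alpha+1)(2\beta+1)}\ge\frac29\gamma_k\ge e^{-CJ},
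\]
where the last inequality uses $k\le d+JS$. \qed

\section*{Auxiliary Lemmas}

\begin{lemma}[\citealp{zhou2020,fang2020}]\label{factorization}
A real sequence supported in $\{0,\dots,q\}$, $q\ge1$, is a convolution of at most $\lceil q/(S-1)\rceil$ real sequences supported in $\{0,\dots,S\}$. Consequently, (\ref{inclusion}) holds.
\end{lemma}

\begin{proof}
The first statement is Zhou's factorization theorem. Apply it to the sequence $W_{\nu d-i}=(\zeta_\nu)_i$, where $1\le\nu\le k$ and $1\le i\le d$, and pad with identity filters. Layer by layer, choose a constant bias vector that makes every input of a ReLU positive on $B_1$. Then $h^{(J)}_{\nu d}(x)-\zeta_\nu\cdot x$ is constant, and the output thresholds absorb this constant.
\end{proof}

\begin{lemma}\label{whitney}
If $g$ is continuous on $[a,b]$ and $|\Delta_\delta^2g(t)|\le\varepsilon$ whenever $[t,t+2\delta]\subset[a,b]$, then $g$ is within $\varepsilon$ of its linear interpolant at $a$ and $b$.
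\end{lemma}

\begin{proof}
Subtract the interpolant, and let $t$ be a point where $|g|$ takes its maximum $\Gamma$. The second difference centered at $t$ that uses the nearer endpoint has absolute value at least $2\Gamma-\Gamma$.
\end{proof}

\begin{lemma}\label{closure}
Let $m\ge2$, and let $g:\RR\to\RR$ have supremum norm and $\alpha$-H\"older constant at most $1$. Then $c\,x_2^{m-1}g(x_1)$ is a uniform limit on $B_2$ of members of $\FF_m$, for some $c=c(m)>0$.
\end{lemma}

\begin{proof}
If $G^{(m-1)}=g$ and $0<\tau\le1$, then
\[
\tau^{1-m}\sum_{l=0}^{m-1}(-1)^{m-1-l}\binom{m-1}lG(x_1+l\tau x_2)=x_2^{m-1}\int_{[0,1]^{m-1}}g\Big(x_1+\tau x_2\sum_iu_i\Big)\,du .
\]
The right side has H\"older norm on $B_2$ bounded in terms of $m$, and it converges uniformly as $\tau\to0$.
\end{proof}

\begin{lemma}\label{cell}
Every $h\in\HH_{J,k,N}$ agrees with a member of $\SP_{k,N}$ on some axis-parallel cube in $B_1$ of half side $2^{-Jd_J}d^{-3/2}$.
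\end{lemma}

\begin{proof}
The activation patterns of the convolutional layers divide $B_1$ into at most $2^{Jd_J}$ convex sets, and $h^{(J)}$ is affine on the closure of each. One of them has volume at least $2^{-Jd_J}\operatorname{vol}(B_1)$. The volume of a convex body is at most its inradius times its surface area, and a convex subset of $B_1$ has surface area at most $d\operatorname{vol}(B_1)$. So the closure of this set contains a ball of radius $2^{-Jd_J}/d$, and hence the required cube.
\end{proof}

\begin{lemma}[{\citealp[Lemma 17]{bartlett2019}}]\label{signs}
Let $P_1,\dots,P_q$ be real polynomials of degree at most $r\ge1$ in $w\le q$ variables. The vector $(\mathbf 1\{P_i>0\})_{i\le q}$ takes at most $2(2eqr/w)^w$ values. In particular, it takes at most $(4eqr)^w$ values, and this last bound holds trivially for $w>q$ as well.
\end{lemma}

\begin{lemma}[{\citealp[special case of Theorem 11.4]{gyorfi2002}}]\label{deviation}
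Let $|y|\le M$ with $M\ge1$, and let $\mathcal G$ be a class of functions bounded by $M$. Let $\mathcal N_1(\delta)$ be the supremum, over all choices of $n$ input points, of its covering number at radius $\delta$ in the empirical $L^1$ norm. For $t>0$, the probability that some $g\in\mathcal G$ satisfies
\[
\|g-f_\rho\|_\rho^2-2\big(\mathcal E_D(g)-\mathcal E_D(f_\rho)\big)\ge t+\frac1n
\]
is at most $14\,\mathcal N_1\big(\frac1{40Mn}\big)\exp\big(-\frac{nt}{2568M^4}\big)$.
\end{lemma}

\end{document}
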